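# On mesh resonance and two-level Newton methods

Claude

*Autonomous unpublished manuscript*

**Summary.** In the two-level Newton method, the equation $-\Delta u+f(u)=g$ is solved on a coarse mesh of size $H$ and one Newton step is then taken on a fine mesh of size $h$. For linear elements and smooth $f$, the choice $H=h^{1/\alpha}$ with $\alpha=4$ retains the energy error $O(h)$. We determine the limiting exponent for classes of nonsmooth nondecreasing $f$. We assume a convex polygon, quasi-uniform coarse meshes, exact integration, and a solution which lies in $W^{2,p}$ for all finite $p$ and satisfies a nondegeneracy condition at its critical points. Then every $\alpha<3$ is admissible, even if $f$ has jumps, provided that $f$ is Lipschitz near the critical values of $u$. If $f$ is Lipschitz and $f'$ is Hölder continuous with exponent $\gamma$, or merely has finite $1/\gamma$-variation, every $\alpha<3+\gamma$ is admissible. The remaining loss is caused by a resonance between $f'$ and the coarse mesh. On uniform $N\times N$ meshes of a square, if $u\in W^{3,p}$ for all finite $p$ and $f'$ is $\gamma$-Hölder (or $f$ is Lipschitz and $\gamma=0$), every $\alpha<\min(4,\frac72+\gamma)$ is admissible for $N$ outside a set of density zero. None of these bounds can be increased.

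*Keywords:* Semilinear problems, two-level method, Newton method, nonsmooth nonlinearity, mesh resonance

*AMS classification:* 65N30, 65N15, 65H10

## 1. Introduction

Axelsson [1] studied mesh independence in two ways. He first showed, following an idea of Xu [14], that one Newton step from a coarse solution reaches the accuracy of the fine mesh if $H=h^{1/\alpha}$, where $\alpha$ can be arbitrarily close to 4 for linear elements in the plane. There $f$ is twice continuously differentiable. He then analysed a solver for the coarse problem which needs only a Hölder continuous derivative. We ask what becomes of $\alpha$ under this weaker assumption, and whether anything survives when $f$ is not differentiable at all.

The two-level Newton estimates known to us for this equation, such as those in [2, 4, 6, 15], rest on a quadratic bound for the Taylor remainder. If $f'$ has Hölder exponent $\gamma$, the same argument gives $\alpha=2+2\gamma$. For Lipschitz $f$ it gives $\alpha=2$, which is also obtained by omitting the derivative from the Newton equation. Xie and Xu [13] treat Lipschitz nonlinearities by replacing the Newton step with repeated nonlinear corrections. Galerkin errors for non-Lipschitz $f$ are estimated in [11]. Mesh independence of semismooth Newton iterations is proved in [5], and Newton's method for a sign nonlinearity is studied in [12]. These works do not determine the relation between $H$ and $h$.

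We consider linear elements on a convex polygon, with exact integration. The solution is assumed to be sufficiently regular, with nondegenerate critical points in the sense of Section 2.

First we show that the Newton remainder is much smaller in $H^{-1}$ than it is pointwise. On quasi-uniform meshes this gives the limiting exponent 3 for every nondecreasing $f$ which is Lipschitz near the critical values of $u$. It gives $3+\gamma$ if $f$ is Lipschitz and $f'$ has finite $1/\gamma$-variation. In particular, $\max(u,0)$ and $|u|^{1/2}u$ have the limiting exponent 4 of a smooth nonlinearity.

For Lipschitz $f$, the only obstacle to the exponent 4 turns out to be a correlation between $f'(u)$ and the oscillation of the coarse error from element to element. A fixed function cannot correlate strongly with many uniform meshes. For Hölder continuous $f'$, and with one more derivative of $u$, we deduce that almost all uniform meshes of a square allow the limiting exponent $\min(4,\frac72+\gamma)$.

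Lastly, we construct problems with a $C^\infty$ solution which show that these exponents are best possible.

## 2. The two-level method for a monotone nonlinearity

Let $\Omega\subset\mathbf R^2$ be a convex polygon and let $u\in V=H^1_0(\Omega)$ solve

$$-\Delta u+f(u)=g\quad\text{in }\Omega. \tag{2.1}$$

We write $a(\psi,\varphi)=\int_\Omega\nabla\psi\cdot\nabla\varphi$. The norms of $L^2$, $L^\infty$, $H^k$ and $V'$ are $\|\cdot\|$, $\|\cdot\|_\infty$, $\|\cdot\|_k$ and $\|\cdot\|_{-1}$. We make three assumptions.

(i) $u\in W^{2,p}(\Omega)$ for all $p<\infty$. In particular, $u\in C^1(\bar\Omega)$.

(ii) $\operatorname{meas}\{x:|\nabla u(x)|\le t\}\le Ct^2$ for all $t>0$.

(iii) $f(t)=f_1(t)+\mu((-\infty,t))$, where $f_1$ is nondecreasing and Lipschitz, and $\mu$ is a finite nonnegative measure. Its support $S$ is compact and disjoint from the set of critical values $K=\{u(x):x\in\bar\Omega,\ \nabla u(x)=0\}$.

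Condition (i) holds on a rectangle whenever $g$ is bounded. Condition (ii) holds if $u\in C^2(\bar\Omega)$ and its Hessian is nonsingular at every critical point. It implies that the level sets of $u$ are null sets.

Any nondecreasing $f$ which is Lipschitz near $K$ has the form (iii) near the range of $u$, up to its values at jumps. Values farther away play no role for small $H$, by Lemma 2.2 and uniqueness of the coarse solution. By $f_1'$ we mean any bounded nonnegative Borel representative of the derivative. The chain rule $\nabla f_1(\psi)=f_1'(\psi)\nabla\psi$ holds almost everywhere for each such choice.

Let $V_H\subset V_h\subset V$ be spaces of continuous piecewise linear functions on shape regular meshes, the coarse one being quasi-uniform. Let $I_H$ be the nodal interpolation and $\Pi_H$ the Ritz projection onto $V_H$. Throughout, $H$ is sufficiently small, and constants are independent of $H$ and $h$. We write

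$$A\preceq B\quad\text{if}\quad A\le C_\varepsilon H^{-\varepsilon}B\ \text{ for every }\varepsilon>0 .$$

The coarse solution $u_H$ is the unique minimizer in $V_H$ of the strictly convex energy associated with (2.1). Thus

$$a(u_H,\varphi)+(\xi,\varphi)=(g,\varphi)\quad\text{for all }\varphi\in V_H, \tag{2.2}$$

for a function $\xi$ with $f(u_H-0)\le\xi\le f(u_H+0)$. We put $e=u-u_H$.

To handle $\mu$, choose $\tau>0$ with $\operatorname{dist}(S,K)>2\tau$. Choose a smooth $\theta\ge0$ which equals 1 within distance $\tau$ of $S$ and vanishes beyond distance $2\tau$, and let

$$b_0=\theta(u)\nabla u/|\nabla u|^2 .$$

Since $\nabla u$ vanishes at the vertices of $\Omega$, we have $0\in K$. Hence $b_0$ has compact support in $\Omega$. It lies in $W^{1,p}$ for all $p<\infty$, and $b_0\cdot\nabla u=1$ where $\operatorname{dist}(u,S)\le\tau$.

**Lemma 2.1.** *Let $s\in S$. For $0<\eta\le\tau$ and $\varphi\in H^1(\Omega)$,*

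$$\int_{\{|u-s|\le\eta\}}|\varphi|\le C\eta\|\varphi\|_1 . \tag{2.3}$$

*Suppose that $v\in V_H$ satisfies $\|u-v\|_\infty\le\tau$ and $\|b_0\cdot\nabla(u-v)\|_\infty\le\frac12$. Let $\delta_s$ be arc length on $\{v=s\}$ divided by $|\nabla v|$, where on a mesh edge $\nabla v$ is taken from either side. Then*

$$\nabla 1_{\{v>s\}}=\nabla v\,\delta_s,\qquad \int|\varphi|\,d\delta_s\le C\|\varphi\|_{W^{1,3/2}} . \tag{2.4}$$

*The constants do not depend on $s$ or $v$.*

*Proof.* The indicator of $\{|u-s|\le\eta\}$ equals $b_0\cdot\nabla\min(\eta,\max(-\eta,u-s))$ almost everywhere. Multiplying by $|\varphi|$ and integrating by parts gives (2.3).

At each point of $\{v=s\}$ we have $b_0\cdot\nabla v\ge\frac12$ for every adjacent triangle. The level set therefore consists of finitely many segments across which $v-s$ changes sign, and the first formula in (2.4) follows. Moreover,

$$\tfrac12\int|\varphi|\,d\delta_s\le\int|\varphi|\,b_0\cdot\nabla v\,d\delta_s=-\int_{\{v>s\}}\operatorname{div}(b_0|\varphi|)\le C\|\varphi\|_{W^{1,3/2}} .\qquad\square$$

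**Lemma 2.2.** *We have $\|e\|_\infty\preceq H^2$, $\|\nabla e\|_\infty\preceq H$ and $\|u_H-\Pi_Hu\|_1\preceq H^2$.*

*Proof.* Rannacher and Scott [10] proved that, for quasi-uniform meshes of a convex polygon,

$$\|u-\Pi_Hu\|_{L^p}\le C_pH^2\|u\|_{W^{2,p}},\qquad 2\le p<\infty .$$

Taking $p$ large, comparing with $I_Hu$ and using inverse estimates, we get

$$\eta:=\|u-\Pi_Hu\|_\infty\preceq H^2,\qquad\|\nabla(u-\Pi_Hu)\|_\infty\preceq H .$$

Let $z=u_H-\Pi_Hu$. By (2.2) and monotonicity,

$$a(z,z)=(f(u)-\xi,z)\le(f(u)-f(\Pi_Hu),z)\le C\eta\|z\|+\int_S\int_{\{|u-s|\le\eta\}}|z|\,dx\,d\mu(s).$$

Thus (2.3) gives $\|z\|_1\le C\eta$. The inverse estimates $\|z\|_\infty\preceq\|z\|_1$ and $\|\nabla z\|_\infty\le CH^{-1}\|z\|_1$ finish the proof. $\square$

From now on $v=u_H$. Lemma 2.1 applies to it, so $\xi=f(v)$ almost everywhere. Define

$$\langle f'(v)\psi,\varphi\rangle=\int_\Omega f_1'(v)\psi\varphi+\int_S\int\psi\varphi\,d\delta_s\,d\mu(s).$$

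For absolutely continuous $f$ this is the usual integral, by the coarea formula. A jump of $f$ contributes a line integral, as in [12]. The two-level solution $u_h^0\in V_h$ is given by the Newton equation

$$a(u_h^0,\varphi)+(f(v),\varphi)+\langle f'(v)(u_h^0-v),\varphi\rangle=(g,\varphi)\quad\text{for all }\varphi\in V_h. \tag{2.5}$$

We call $\alpha$ *admissible* if $\|u-u_h^0\|_1=O(h)$ whenever $H\le h^{1/\alpha}$. The error is governed by the remainder

$$R=f(u)-f(v)-f'(v)e,$$

which does not depend on the fine mesh.

**Lemma 2.3.** *Equation (2.5) has a unique solution, and*

$$c\sup_{0\ne\varphi\in V_H}\frac{|\langle R,\varphi\rangle|}{\|\varphi\|_1}\le\|u-u_h^0\|_1\le C\big(h+\|R\|_{-1}\big). \tag{2.6}$$

*Proof.* The form $a_H(\psi,\varphi)=a(\psi,\varphi)+\langle f'(v)\psi,\varphi\rangle$ is uniformly coercive on $V$. It is uniformly bounded by (2.4), because $\|\psi\varphi\|_{W^{1,3/2}}\le C\|\psi\|_1\|\varphi\|_1$. Subtracting (2.5) from the weak form of (2.1) gives $a_H(u-u_h^0,\varphi)=-\langle R,\varphi\rangle$ for $\varphi\in V_h$. Boundedness yields the lower bound, and Céa's argument yields the upper bound. $\square$

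## 3. The Newton remainder on quasi-uniform meshes

We shall integrate by parts across the level lines of $u$. Fix any $t\in[H,2H]$ and put

$$b=\frac{\nabla u}{|\nabla u|^2+t^2},\qquad\rho=|\nabla u|+H,\qquad w=1+|D^2u| .$$

Then

$$|b|\le C/\rho,\qquad|\nabla b|\le Cw/\rho^2,\qquad0\le1-b\cdot\nabla u\le CH^2/\rho^2 . \tag{3.1}$$

By (ii), $\int\rho^{-q}\le C_qH^{2-q}$ for $q>2$. Apply Hölder's inequality with $q$ close to 2, noting that $w$ and all $H^1$ functions lie in every $L^p$, $p<\infty$. This gives $\|\varphi/\rho\|\preceq\|\varphi\|_1$ and

$$[\varphi]:=\int_\Omega\Big(\frac{|\nabla\varphi|}{\rho}+\frac{w|\varphi|}{\rho^2}\Big)\preceq\|\varphi\|_1,\qquad\varphi\in H^1(\Omega). \tag{3.2}$$

The next lemma isolates the only part of the remainder that can lower the exponent 4.

**Lemma 3.1.** *Assume* (i)–(iii) *with $\mu=0$, and let $W=e\,b\cdot\nabla e$. Then $|W|\preceq H^3/\rho$, and for $\varphi\in V$,*

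$$\Big|\langle R,\varphi\rangle+\int_\Omega f'(u)W\varphi\Big|\preceq H^4\|\varphi\|_1 . \tag{3.3}$$

*Proof.* The bound on $W$ follows from Lemma 2.2. By density we may take $\varphi\in C_c^\infty(\Omega)$. The function

$$G=\int_v^u\big(f(s)-f(v)\big)\,ds$$

is Lipschitz, satisfies $|G|\le Ce^2$, and has gradient

$$\nabla G=(f(u)-f(v))\nabla u-f'(v)e\nabla v=R\nabla u+f'(v)e\nabla e .$$

Consequently,

$$R=(1-b\cdot\nabla u)R+b\cdot\nabla G-f'(v)W .$$

Since $|R|\le C|e|$, the first term contributes $\preceq H^4[\varphi]$ to $|\langle R,\varphi\rangle|$. So does the second, after integration by parts.

It remains to replace $f'(v)$ by $f'(u)$. With $d=f(v)-f(u)$, the chain rule gives

$$f'(v)-f'(u)=(1-b\cdot\nabla u)\big(f'(v)-f'(u)\big)+f'(v)\,b\cdot\nabla e+b\cdot\nabla d .$$

After multiplication by $W$, the first two terms have modulus $\preceq H^4/\rho^2$, because $H\le\rho$.

In $\int(b\cdot\nabla d)W\varphi$ we integrate by parts on each triangle. There $D^2e=D^2u$, so $|\nabla W|\preceq wH^2/\rho$ and

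$$|\operatorname{div}(bW\varphi)|\preceq H^2\big(|\nabla\varphi|/\rho+w|\varphi|/\rho^2\big).$$

As $|d|\preceq H^2$, the area integrals are $\preceq H^4[\varphi]$. The functions $d$ and $b$ are continuous, and the jump of $W$ across an edge is $\preceq H^3|b|$. By the scaled $L^1$ trace inequality, the edge integrals are

$$\preceq H^5\sum_{\text{edges}}\int|b|^2|\varphi|\,ds\le CH^4\int_\Omega|b|^2|\varphi|+CH^5\int_\Omega\big|\nabla(|b|^2\varphi)\big|\le CH^4[\varphi].$$

Now use (3.2). $\square$

For $0<\gamma\le1$, we say that $f'$ has *finite $1/\gamma$-variation* if the sums $\sum_i|f'(s_{i+1})-f'(s_i)|^{1/\gamma}$ are bounded over all increasing finite sequences in the range of $u$. This holds if $f'$ is piecewise $\gamma$-Hölder. It holds with $\gamma=1$ if $f'$ is bounded and piecewise monotone.

**Theorem 3.2.** *Assume* (i)–(iii). *Then, for every $\varepsilon>0$,*

$$\|u-u_h^0\|_1\le Ch+C_\varepsilon H^{3-\varepsilon}. \tag{3.4}$$

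*If in addition $\mu=0$ and $f'$ has finite $1/\gamma$-variation, $0<\gamma\le1$, then*

$$\|u-u_h^0\|_1\le Ch+C_\varepsilon H^{3+\gamma-\varepsilon}. \tag{3.5}$$

*Proof.* By Lemma 2.3 it is enough to bound $\|R\|_{-1}$. With $u$ and $v$ held fixed, $R$ is linear in $f$. The proof of Lemma 3.1 uses only the bounds on $e$, so it applies to $f_1$. Since $\int|\varphi|/\rho\le C[\varphi]$, the contribution of $f_1$ is $\preceq H^3$.

The rest of $R$ is $\int R_s\,d\mu(s)$, where

$$R_s=1_{\{u>s\}}-1_{\{v>s\}}-e\,\delta_s .$$

Let $\eta=\|e\|_\infty$ and $G_s=(u-s)_+-(v-s)_+-1_{\{v>s\}}e$. Then $0\le G_s\le\eta\,1_{\{|u-s|\le\eta\}}$, so $\|G_s\|\le C\eta^{3/2}$ by (2.3). By (2.4),

$$\nabla G_s=\big(1_{\{u>s\}}-1_{\{v>s\}}\big)\nabla u-e\nabla v\,\delta_s .$$

On the support of this measure $b_0\cdot\nabla u=1$. Therefore

$$\langle R_s,\varphi\rangle=-\int G_s\operatorname{div}(b_0\varphi)-\int e\,(b_0\cdot\nabla e)\,\varphi\,d\delta_s .$$

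It follows that $\|R_s\|_{-1}\le C(\eta^{3/2}+\eta\|\nabla e\|_\infty)\preceq H^3$, uniformly in $s$. Hence $\|R\|_{-1}\preceq H^3$, which proves (3.4).

For (3.5), let $m$ first be a smooth bounded function of finite total variation. Since $2W=b\cdot\nabla(e^2)$,

$$2\int m(u)W\varphi=-\int e^2m(u)\operatorname{div}(b\varphi)-\int e^2m'(u)(b\cdot\nabla u)\varphi .$$

Here $b\cdot\nabla u\ge0$. With $\tilde m(s)=\int_{-\infty}^s|m'|$ we have

$$\int|m'(u)|(b\cdot\nabla u)|\varphi|=-\int\tilde m(u)\operatorname{div}(b|\varphi|)\le C\operatorname{Var}(m)\,[\varphi].$$

Writing $f'=m+(f'-m)$, we obtain

$$\Big|\int f'(u)W\varphi\Big|\preceq\Big(H^3\|f'(u)-m(u)\|_\infty+H^4\big(\|m\|_\infty+\operatorname{Var}(m)\big)\Big)\|\varphi\|_1 . \tag{3.6}$$

The bound for $\int m(u)W\varphi$ extends to step functions by mollification, since the level sets of $u$ are null. So does (3.6).

Let $\omega(s)$ be the supremum of the sums defining the $1/\gamma$-variation, restricted to points not exceeding $s$. Then $\omega$ is bounded and nondecreasing, and

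$$|f'(s')-f'(s)|^{1/\gamma}\le\omega(s')-\omega(s)\quad\text{for }s<s'.$$

The nonempty sets $\{nH\le\omega<(n+1)H\}$ divide the range of $u$ into at most $C/H$ intervals, some possibly points. On each of them let $m$ equal one of the values taken there by $f'$, and extend $m$ by constants. Then $|f'-m|\le H^\gamma$ on the range of $u$, and Hölder's inequality for sums gives $\operatorname{Var}(m)\le CH^{\gamma-1}$. Now (3.3) and (3.6) yield $\|R\|_{-1}\preceq H^{3+\gamma}$. $\square$

## 4. A better relation for almost all uniform meshes

Let $\Omega=(0,1)^2$ and $H=1/N$. Let the coarse mesh be formed by the lines on which one of

$$\lambda_1=x_1,\qquad\lambda_2=x_2,\qquad\lambda_3=x_1-x_2$$

is a multiple of $H$. Assume that $u\in W^{3,p}(\Omega)$ for all $p<\infty$, and add $|D^3u|$ to the weight $w$. Estimate (3.2) remains valid.

Let $\beta$ be the 1-periodic function equal to $s(1-s)$ on $[0,1]$. Then $\lambda_i^2-I_H\lambda_i^2=-H^2\beta(N\lambda_i)$. The quadratic Taylor polynomial of $u$ at $x$ equals an affine function minus $\sum_ic_i(x)\lambda_i^2$, where the $c_i$ are fixed linear combinations of second derivatives of $u$. These derivatives are Hölder continuous with every exponent below 1. Hence

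$$u-I_Hu=H^2E+r,\qquad\nabla(u-I_Hu)=HE_1+r_1, \tag{4.1}$$

where $\|r\|_\infty\preceq H^3$, $\|r_1\|_\infty\preceq H^2$ and

$$E=\sum_ic_i\,\beta(N\lambda_i),\qquad E_1=\sum_ic_i\,\beta'(N\lambda_i)\nabla\lambda_i .$$

We also use the classical estimate for these meshes, which goes back to [9]:

$$\|I_Hu-\Pi_Hu\|_1\le CH^2\|u\|_3,\qquad u\in H^3(\Omega)\cap V. \tag{4.2}$$

Together with Lemma 2.2, it shows that

$$\zeta_N:=N^2(I_Hu-u_H)\quad\text{satisfies}\quad\|\zeta_N\|_1+\|\zeta_N\|_\infty\preceq1 . \tag{4.3}$$

**Theorem 4.1.** *In this setting, assume* (ii) *and let $f$ be nondecreasing and Lipschitz. Let $0\le\gamma\le1$, and if $\gamma>0$ assume that $f'$ is $\gamma$-Hölder. Then there is a set $\mathcal E\subset\mathbf N$ of density zero, independent of the fine mesh, such that for $N\notin\mathcal E$ and every $\varepsilon>0$,*

$$\|u-u_h^0\|_1\le Ch+C_\varepsilon H^{\min(4,\,7/2+\gamma)-\varepsilon}.$$

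*Proof.* Write $R_N$ for the remainder. We shall prove that

$$A_M:=\Big(\frac1M\sum_{M\le N<2M}\|R_N\|_{-1}^2\Big)^{1/2}\preceq M^{-4}+M^{-7/2-\gamma}, \tag{4.4}$$

where $H$ and $1/M$ are interchangeable in the meaning of $\preceq$. For $M=2,4,8,\dots$, put into $\mathcal E$ those $N\in[M,2M)$ for which $\|R_N\|_{-1}>A_M\log M$. There are at most $M/(\log M)^2$ of them. Thus (4.4) and Lemma 2.3 imply the theorem.

Take $t=1/M$, so that $b$ is the same for all $N\in[M,2M)$. By (4.1) and (4.3),

$$\big|W-H^3(E+\zeta_N)\,b\cdot E_1\big|\preceq H^4(1+|\nabla\zeta_N|)/\rho .$$

The right side, integrated against $|\varphi|$, is $\preceq H^4\|\varphi\|_1$. By Lemma 3.1, up to an error of this size, $\langle R_N,\varphi\rangle$ is $-H^3$ times a sum of a fixed number of integrals

$$\int_\Omega f'(u)\,P(Nx)\,B\,\psi\,dx . \tag{4.5}$$

In each of them, one of the following holds:

- $P=\beta'(\lambda_i)\beta(\lambda_j)$, $B=c_ic_j\,b\cdot\nabla\lambda_i$ and $\psi=\varphi$;
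- $P=\beta'(\lambda_i)$, $B=c_i\,b\cdot\nabla\lambda_i$ and $\psi=\zeta_N\varphi$.

The function $P$ is bounded, periodic and odd, so it has mean zero. The factor $B$ is independent of $N$, with $|B|\le C/\rho$ and $|\nabla B|\le Cw/\rho^2$.

Since $u$ and $\psi$ vanish on $\partial\Omega$, we can work on the torus $\mathbf T^2$. From (3.2), (4.3) and Sobolev's embedding,

$$\|\nabla(B\psi)\|_{L^1}\preceq\|\varphi\|_1,\qquad\|\psi\|_{H^{3/4}(\mathbf T^2)}\le C\|\psi\|_{W^{1,8/5}}\preceq\|\varphi\|_1 . \tag{4.6}$$

A smooth frequency cut-off gives $f'(u)=F_0+F_1$, where $F_0$ has only frequencies $|n|\le M/2$, and

$$\|F_0\|_\infty\le C,\qquad\|F_1\|_\infty\le CM^{-\gamma}.$$

The bounded function $F_0P(N\cdot)$ has no frequencies with $|n|<M/2$. On a smooth dyadic frequency block of size $2^l$, the operator $\nabla\Delta^{-1}$ has $L^\infty$ norm at most $C2^{-l}$. Summing over the blocks, we find $F_0P(N\cdot)=\operatorname{div}Y$ with $\|Y\|_\infty\le C/M$. By (4.6), the contribution of $F_0$ to (4.5) is $\preceq M^{-1}\|\varphi\|_1$ for every $N$.

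Put $F=F_1B$. Then $\|F\|\preceq M^{-\gamma}$ and $\|F\|_\infty\le CM$. By (4.6), the contribution of $F_1$ is

$$\preceq\|F\,P(N\cdot)\|_{H^{-3/4}(\mathbf T^2)}\,\|\varphi\|_1 .$$

For each $k\in\mathbf Z^2\setminus\{0\}$,

$$\sum_N\big\|F\exp(2\pi iNk\cdot x)\big\|_{H^{-3/4}}^2=\sum_{n\in\mathbf Z^2}|\hat F(n)|^2\sum_N\big(1+|n+Nk|^2\big)^{-3/4}\le C\|F\|^2, \tag{4.7}$$

because the points $n+Nk$ lie on a line with spacing at least 1.

Let $P^*$ be obtained from $P$ by truncating the Fourier series of $\beta'$ at frequency $M^4$. The $l$th Fourier coefficients of $\beta'$ and $\beta$ are $O(|l|^{-1})$ and $O(l^{-2})$. Thus $P^*$ is odd and

$$\sum_k|\hat P^*(k)|\le C\log M,\qquad\|P-P^*\|\le CM^{-2}.$$

In particular, $\|F\,(P-P^*)(N\cdot)\|\le C/M$. Minkowski's inequality and (4.7) now give

$$\Big(\frac1M\sum_{M\le N<2M}\|F\,P(N\cdot)\|_{H^{-3/4}}^2\Big)^{1/2}\preceq M^{-1/2-\gamma}+M^{-1}.$$

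This proves (4.4). $\square$

## 5. Examples of resonance

We keep the meshes of Section 4 and choose a solution whose level lines are locally parallel to mesh lines. Let

$$u_*=x_1(1-x_1)x_2(1-x_2),\qquad U(x_1)=\tfrac14x_1(1-x_1),\qquad x^0=(\tfrac15,\tfrac12).$$

Take $\chi\in C_c^\infty(\mathbf R^2)$ equal to 1 near the origin, and set

$$u=u_*+\chi\big((x-x^0)/\sigma\big)(U-u_*). \tag{5.1}$$

Since $U-u_*=x_1(1-x_1)(x_2-\frac12)^2$, the added term has gradient $O(\sigma)$, whereas $\nabla u_*(x^0)\ne0$. Fix $\sigma$ small. The critical points of $u$ are then the centre and the four corners, and all are nondegenerate. Thus $u\in C^\infty(\bar\Omega)\cap V$ satisfies (i) and (ii). Also $u=U(x_1)$ on an open square $Q=J\times J'$ about $x^0$, with $U'>0$ on $\bar J$.

For each $f$ below we put $g=-\Delta u+f(u)$. We first need a weak form of the error expansions in [3].

**Lemma 5.1.** *Let $u$ be given by (5.1), and let $f'$ be bounded, continuous and nonnegative. Then $\zeta_N$ converges weakly in $V$.*

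*Proof.* Let $q_N=\int_0^1f'(u-se)\,ds$. Then $q_N\ge0$ and $q_N\to f'(u)$ uniformly. For $\varphi_H\in V_H$,

$$a(\zeta_N,\varphi_H)+(q_N\zeta_N,\varphi_H)=N^2a(I_Hu-u,\varphi_H)-\big(q_NN^2(u-I_Hu),\varphi_H\big).$$

By (4.2) the right side is bounded by $C\|\varphi_H\|_1$, so $\zeta_N$ is bounded in $V$.

For the nodal basis function $\varphi_y$ at an interior node $y$,

$$a(I_Hu-u,\varphi_y)=4u(y)-\sum_{y'}u(y')+(\Delta u,\varphi_y),$$

where $y'$ runs over the four horizontal and vertical neighbours. This functional of $u$ vanishes on polynomials of degree at most three, because $\varphi_y$ is even about $y$ and has integral $H^2$. By Taylor's formula it equals $H^4\mathcal Lu(y)+O(H^5)$, where $\mathcal L$ is a fixed fourth order operator with constant coefficients. Also, by (4.1), $N^2(u-I_Hu)$ converges weakly in $L^2$ to $\frac16\sum_ic_i$.

Take $\varphi_H=I_H\varphi$ with $\varphi\in C_c^\infty(\Omega)$. Every weak limit point $\zeta$ then satisfies

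$$a(\zeta,\varphi)+(f'(u)\zeta,\varphi)=\Big(\mathcal Lu-\tfrac16f'(u)\sum_ic_i,\ \varphi\Big).$$

This problem has only one solution in $V$. $\square$

**Theorem 5.2.** *Let $u$ be given by (5.1). In each of the following cases there is a fixed $f\in C^1(\mathbf R)$, with $f'$ positive and bounded, for which the stated bound holds with $c>0$ for every fine space $V_h\supset V_H$.*

(a) *For $0\le\gamma<1$, the derivative $f'$ is $\gamma$-Hölder and, for infinitely many $N$,*

$$\|u-u_h^0\|_1\ge cH^{3+\gamma}(\log\log N)^{-2}.$$

(b) *For $0\le\gamma<\frac12$, the derivative $f'$ is $\gamma$-Hölder and, for a set of $N$ of positive upper density,*

$$\|u-u_h^0\|_1\ge cH^{7/2+\gamma}(\log\log N)^{-2}.$$

(c) *The function $f$ is smooth and $\|u-u_h^0\|_1\ge cH^4$ for all large $N$.*

*Proof.* For (c), take $f''=1$ near the range of $u$, so that $R=e^2/2$. On each triangle in $Q$, the mean square distance of $U$ from the affine functions is at least $cH^4$. Apply (2.6) to the interpolant of a fixed nonnegative, nonzero function in $C_c^\infty(Q)$.

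For (a) let $\Phi(x)=x$, and for (b) let $\Phi(x)=x^2/2$. Choose $X\in C_c^\infty(\mathbf R)$ with $X(U(x))=x$ on $J$. Define $f$ by $f(0)=0$ and

$$f'(s)=2+\sum_{j\ge2}a_j\sin\big(2\pi M_j\Phi(X(s))\big),\qquad M_j=2^{j!},\quad a_j=j^{-2}M_j^{-\gamma}. \tag{5.2}$$

The $j$th term has $\gamma$-Hölder norm $O(j^{-2})$, and $1\le f'\le3$. Hence $f$ has the required regularity.

*Reduction to one variable.* Let $\varphi=U'(x_1)\varphi_1(x_1)\varphi_2(x_2)$, where $\varphi_2\in C_c^\infty(J')$ has integral 1 and $\varphi_1\in C_c^\infty(J)$ is chosen below. By Lemma 5.1, the functions

$$y_N(x_1)=\int\zeta_N(x_1,x_2)\varphi_2(x_2)\,dx_2$$

are bounded in $H^1(J)$ and converge uniformly. On the support of $\varphi$,

$$e=H^2\big(\tfrac14\beta(Nx_1)+\zeta_N\big),\qquad U'b=(1+O(H^2),\,0).$$

Moreover, $|\langle R,\varphi-I_H\varphi\rangle|\preceq H^4$, since $\|R\|_{-1}\preceq H^3$. Lemma 3.1 therefore gives

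$$\big|\langle R,I_H\varphi\rangle+\tfrac1{16}H^3D_N\big|\preceq H^4,\qquad D_N=\int_Jf'(U(x))\varphi_1(x)Z_N(x)\,dx, \tag{5.3}$$

where $Z_N(x)=\big(\beta(Nx)+4y_N(x)\big)\beta'(Nx)$. The Fourier series of $\beta\beta'$ and $\beta'$ give

$$Z_N=\sum_{k\ge1}A_{k,N}\sin(2\pi kNx),\qquad A_{k,N}=\frac3{(\pi k)^3}+\frac{8y_N}{\pi k}.$$

The uniform limits $A_k=\lim_NA_{k,N}$ satisfy $A_1-2A_2=9/(4\pi^3)$. Hence $A_\kappa(\frac15)\ne0$ for some $\kappa\in\{1,2\}$. Choose $\varphi_1\ge0$ with $\varphi_1(\frac15)>0$, supported in a subinterval of $J\cap[0.19,0.21]$ on which $A_\kappa$ does not vanish. Put $\psi_N=\varphi_1A_{\kappa,N}$.

*The nonresonant terms.* Let $M=M_j$ with $j$ large. In case (a) take $N=M/\kappa$. In case (b) take any $N$ for which $x_N:=\kappa N/M$ lies in a fixed closed interval about $\frac15$ on which $\varphi_1>0$. In both cases $cM\le N\le M$, and

$$|M\Phi'/N-\kappa|\le\tfrac14\quad\text{on }\operatorname{supp}\varphi_1 . \tag{5.4}$$

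Insert (5.2) into $D_N$. The constant and the terms of index below $j$ together have $C^1$ norm $O(M_{j-1})$. Integration by parts, using the bounded primitives $\beta^2/2$ and $\beta$, bounds their contribution by $CM_{j-1}/N$.

The function $\varphi_1Z_N/\Phi'$ has total variation $O(N)$. Integration by parts in the other direction therefore bounds the terms of index above $j$ by $CN/M_{j+1}$.

In the $j$th term, the products of sines produce the phases $2\pi(M\Phi\pm kNx)$. By (5.4), all except $2\pi(M\Phi-\kappa Nx)$ have first derivative at least $ckN$ in modulus, and their second derivatives are $O(N)$. Since $\|\varphi_1A_{k,N}\|_{W^{1,1}}\le C/k$, these terms contribute at most $C\sum_k(k^2N)^{-1}$. Altogether,

$$D_N=\frac{a_j}2\int\psi_N\cos\big(2\pi(M\Phi-\kappa Nx)\big)\,dx+O(M^{-1+1/j}). \tag{5.5}$$

*The resonant term.* In case (a) the phase in (5.5) vanishes, and $\int\psi_N\to\int\varphi_1A_\kappa\ne0$. As $\gamma<1$, we get $|D_N|\ge cj^{-2}M^{-\gamma}$ for large $j$.

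In case (b) the phase is $\pi M(x-x_N)^2-\pi\kappa^2N^2/M$. We have

$$\int\psi_N\exp\big(i\pi M(x-x_N)^2\big)\,dx=M^{-1/2}\exp(i\pi/4)\,\psi_N(x_N)+O\big(M^{-3/4}\|\psi_N'\|\big).$$

To see this, integrate by parts on each side of $x_N$, using the primitive of the exponential which vanishes at infinity on that side. The boundary terms add up to the Fresnel integral times $\psi_N(x_N)$. The primitive is bounded by $C\min\big(M^{-1/2},(M|x-x_N|)^{-1}\big)$, so its $L^2$ norm is $O(M^{-3/4})$.

The integral in (5.5) is thus

$$M^{-1/2}\psi_N(x_N)\cos\vartheta_N+O(M^{-3/4}),\qquad\vartheta_N=\frac\pi4-\frac{\pi\kappa^2N^2}M .$$

Now $\vartheta_N-\vartheta_{N+1}=2\pi\kappa x_N+O(1/M)$, and $2\kappa x_N\in[0.38,0.84]$. Therefore

$$|\cos\vartheta_N|+|\cos\vartheta_{N+1}|\ge|\sin(\vartheta_N-\vartheta_{N+1})|\ge c .$$

Since $\gamma<\frac12$, at least one of any two consecutive $N$ under consideration satisfies $|D_N|\ge cj^{-2}M^{-1/2-\gamma}$. There are at least $cM$ such $N\le M$ for each large $j$, so they form a set of positive upper density.

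Finally, $j\le C\log\log N$. Statements (a) and (b) follow from (5.3) and (2.6). $\square$

## Conclusions

Under assumptions (i)–(iii), the following table gives the supremum of the exponents $\alpha$ that are admissible throughout each class. The last column concerns the square and solutions in $W^{3,p}$ for all finite $p$.

| Nondecreasing $f$ | Taylor estimate | All quasi-uniform meshes | Uniform meshes, almost all $N$ |
|---|---|---|---|
| Lipschitz only near the critical values | none | $3$ | not determined |
| Lipschitz | $2$ | $3$ | $7/2$ |
| $f'$ Hölder with exponent $\gamma$ | $2+2\gamma$ | $3+\gamma$ | $\min(4,\frac72+\gamma)$ |
| Lipschitz, $f'$ of bounded variation | $2$ | $4$ | $4$ |

Thus finitely many kinks cost nothing in the limiting exponent, and jumps at regular values cost at most one order. The endpoint exponents, degenerate critical points, numerical quadrature and three space dimensions have not been treated.

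**Acknowledgement.** The two-level method and its reduction to a Taylor remainder are due to Xu [14, 15] and Axelsson [1]. Gaining order from the small measure of the set near a kink is familiar from semismooth Newton theory [5]. Differentiability of a step function in a dual Sobolev norm, at a regular level, is proved in [12]. The term resonance is borrowed from multiscale finite elements [7]. Averaging by Parseval's identity, as in Section 4, is a classical device in lattice point problems [8].

## References

[1] *O. Axelsson*: On mesh independence and Newton-type methods, Appl. Math. *38* (1993), 249–265.

[2] *O. Axelsson and W. Layton*: A two-level method for the discretization of nonlinear boundary value problems, SIAM J. Numer. Anal. *33* (1996), 2359–2374.

[3] *H. Blum, Q. Lin and R. Rannacher*: Asymptotic error expansion and Richardson extrapolation for linear finite elements, Numer. Math. *49* (1986), 11–37.

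[4] *Z. Chao, J. Chen and C. He*: A two-grid finite element method for the nonlinear Poisson–Boltzmann equation based on a solution decomposition, arXiv:2610.34661, 2026.

[5] *M. Hintermüller and M. Ulbrich*: A mesh-independence result for semismooth Newton methods, Math. Program. *101* (2004), 151–184.

[6] *M. Holst, R. Szypowski and Y. Zhu*: Two-grid methods for semilinear interface problems, arXiv:1203.0339, 2012.

[7] *T.Y. Hou and X.-H. Wu*: A multiscale finite element method for elliptic problems in composite materials and porous media, J. Comput. Phys. *134* (1997), 169–189.

[8] *D.G. Kendall*: On the number of lattice points inside a random oval, Quart. J. Math. *19* (1948), 1–26.

[9] *L.A. Oganesyan and L.A. Rukhovets*: Study of the rate of convergence of variational difference schemes for second-order elliptic equations in a two-dimensional field with a smooth boundary, USSR Comput. Math. Math. Phys. *9* (1969), 158–183.

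[10] *R. Rannacher and R. Scott*: Some optimal error estimates for piecewise linear finite element approximations, Math. Comp. *38* (1982), 437–445.

[11] *B. Vexler*: A priori error estimates for finite element discretization of semilinear elliptic equations with non-Lipschitz nonlinearities, arXiv:2411.06926, 2024.

[12] *D. Wachsmuth and G. Wachsmuth*: Continuous differentiability of the signum function and Newton's method for bang-bang control, arXiv:2509.24829, 2025.

[13] *H. Xie and F. Xu*: A full multigrid method for semilinear elliptic equation, arXiv:1611.05677, 2016.

[14] *J. Xu*: A novel two-grid method for semilinear elliptic equations, SIAM J. Sci. Comput. *15* (1994), 231–237.

[15] *J. Xu*: Two-grid discretization techniques for linear and nonlinear PDEs, SIAM J. Numer. Anal. *33* (1996), 1759–1777.
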